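\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\begin{document}
\title{Limits of Bilevel Learning with Fields of Experts and Input-Convex Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limits of Bilevel Learning with FoE and ICNN Regularizers}
\institute{}
\maketitle

\begin{abstract}
Bilevel learning of regularizers comes with guarantees of stationarity, but little is known about the reconstruction error that the best parameters attain. We bound this error from below, under Gaussian noise, for Fields of Experts (FoE) with smoothed $\ell_1$ potentials and for input-convex neural networks (ICNNs). For bounded images with uniformly nondegenerate covariance, an ICNN with $D$ layers and $J$ units improves on the trivial denoisers by a factor of at most $\mathcal{O}(t^2D^2\log J)$, where $t$ measures how sparse the response of a single linear filter can be. For FoE the factor is $\mathcal{O}(t^2)$, whatever the number and size of the filters. The proof extracts a one-layer $\ell_1$ regularizer from an arbitrary ICNN. For normalized, band-limited random circular arcs on an $N\times N$ grid and noise levels $1/N\le\sigma\le1$, the optimal error over convolutional FoE is $\sigma^2N^{1/2+o(1)}$, and curvelet filters attain it. Convolutional ICNNs of bounded depth and polynomial size cannot improve the exponent, whereas a convex sparse coding regularizer attains $\mathcal{O}(\sigma^2\log N)$. For random rank-one sign images and $\sigma\le1$, an ICNN matches the nuclear norm in denoising, or in deblurring with a well-conditioned separable blur, only if $D^2\log J$ is at least of order $N/\log^2N$.
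\end{abstract}

\section{Introduction}
Bilevel learning is a standard way of fitting the regularizer of a variational reconstruction method to data \cite{chen,comparative,salehi}. Let $X\in\RR^n$ be a random image, let $A$ be a forward operator, and let $Y=AX+\sigma\xi$, where $\sigma>0$ and $\xi\sim\mathcal N(0,I)$ is independent of $X$. We consider the problem
\begin{subequations}\label{bilevel}
\begin{align}
\min_\theta\ f(R_\theta)&:=\E\|\hat x(Y)-X\|^2,\\
\text{s.t.}\quad \hat x(y)&:=\arg\min_{x\in\RR^n}\ \tfrac12\|Ax-y\|^2+R_\theta(x).\label{lower}
\end{align}
\end{subequations}
To keep \eqref{lower} tractable, $R_\theta$ is often convex by construction. The usual choices are convex Fields of Experts (FoE) \cite{chen,roth}, convex ridge regularizers \cite{crr}, and input-convex neural networks (ICNNs) \cite{amos,mukherjee}.

Salehi, Mukherjee, Roberts and Ehrhardt \cite{salehi} analyze stochastic gradient descent with inexact hypergradients for the empirical version of \eqref{bilevel}, and use it to train FoE on larger datasets for denoising and deblurring. Their later work \cite{salehi2} gives rates and also trains ICNNs. These results concern stationarity. They leave open how small $f$ can become, and hence how much is to be gained from better optimization, more data, more filters or more layers. In the comparative study \cite{comparative}, ICNNs with more than two layers were hard to train and brought no significant improvement. Experiments alone cannot tell whether the training or the architecture is responsible.

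The available theory addresses different questions. The error of a given convex regularizer is controlled by its subdifferential \cite{oymak}. The barriers in \cite{celentano,tan} separate broad classes of convex penalties from Bayesian procedures in regression with random designs, so they do not distinguish one convex architecture from another. Analysis and synthesis priors are known to differ \cite{elad}. For ICNNs, there are depth lower bounds \cite{bakaev} and size lower bounds through extension complexity \cite{loho}. These concern a prescribed function, while \eqref{bilevel} is free to select any function that reconstructs well. Moreover, extension complexity cannot separate ICNNs from regularizers defined by small linear programs.

\paragraph{\textbf{Contributions:}}
We prove a lower bound on $f(R_\theta)$ that holds for every $\theta$, and therefore for every training algorithm and training set. Sparse filter responses are the classical motivation for FoE \cite{field,roth}. We show that, for bounded images with nondegenerate covariance, they are also necessary for a large gain, even for ICNNs, unless the network is very deep or very large (Theorem~\ref{thm:lower}). For bounded images and moderate noise, we also show that an ICNN denoiser with mean squared error $\delta^2$ per pixel can be replaced by an FoE with error $\delta$, up to the depth and a logarithm (Theorem~\ref{thm:collapse}). Finally, we determine the exponent of the optimal value of \eqref{bilevel} over convolutional FoE for images of circular arcs (Theorem~\ref{thm:arcs}), and show that ICNNs of bounded depth need $\exp(\Omega(N/\log^2N))$ units to match the nuclear norm on $N\times N$ rank-one images (Theorem~\ref{thm:rank}). In both examples a simple convex regularizer does polynomially better, so the loss is caused by the architecture.

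\section{The Regularizers}
An \emph{ICNN} with $J$ units and $D$ layers is a function
\begin{equation}\label{icnn}
R(x)=\sum_{j=1}^J\beta_j\phi_j(u_j(x)),\qquad
u_j(x)=\ip{w_j}{x}+b_j+\sum_kW_{jk}\,\phi_k(u_k(x)).
\end{equation}
Here unit $j$ lies in layer $d_j\in\{1,\dots,D\}$, the weights $\beta_j$ and $W_{jk}$ are nonnegative, and $W_{jk}=0$ unless $d_k<d_j$. Each $\phi_j:\RR\to\RR$ is convex, and is nondecreasing if $d_j\ge2$. The activations and the sizes of the weights are otherwise arbitrary, and all skip connections are allowed. The case $D=1$ contains the convex ridge regularizers. By an \emph{FoE} we mean the special case
\begin{equation}\label{foe}
R(x)=\sum_j\beta_j\Big(\sqrt{\ip{w_j}{x}^2+\nu_j^2}-\nu_j\Big),\qquad \beta_j>0,\ \nu_j\ge0,
\end{equation}
with any finite number of terms. This includes the model trained in \cite{salehi}.

For images on $\ZZ_N^2$, with $n=N^2$, we call $R$ \emph{convolutional} if its linear maps are circular convolutions and all other parameters are shared within each channel. Such an $R$ is invariant under shifts, and $J$ is $n$ times the number of channels. In the \emph{convolutional setting}, $R$ is convolutional, $A$ is a circular convolution, and $X$ is stationary.

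\subsection{Error Analysis}
We use the following notation and assumptions.

\medskip\noindent\textbf{Notation.}
We write $\|w\|_X^2=\E\ip{w}{X}^2$. We set $\Lambda=1$ for an FoE and $\Lambda=D^2\log(3J)$ for a general ICNN. The letters $c,C$ denote positive constants that may change from line to line and depend only on their subscripts. Clipping a number at $t$ means projecting it onto $[-t,t]$.

\begin{assumption}\label{ass:basic}
$\E X=0$ and $\|X\|^2\le n$ almost surely. The matrix $A\in\RR^{n\times n}$ is invertible and $\|A\|\le1$.
\end{assumption}

\begin{assumption}\label{ass:tail}
Let $M$ be the identity or, in the convolutional setting, a convolution whose kernel has $\ell_1$ norm at most $1$. Let $\mathcal E$ be the range of $M^T$. There are $\alpha\in(0,1]$ and $t\ge1$ such that
\begin{enumerate}
\item[(i)] at least $\alpha n$ singular values of $AM$ are at least $\alpha$;
\item[(ii)] $\|w\|_X\ge\alpha\|w\|$ for all $w\in\mathcal E$;
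\item[(iii)] $\E(|\ip{w}{X}|-t)_+^2\le\min\{1/16,\,t^4/n\}$ for all $w\in\mathcal E$ with $\|w\|_X\le1$.
\end{enumerate}
\end{assumption}

For denoising with $M=I$, (i) is automatic and (ii) says that the covariance is nondegenerate. A band-pass filter $M$ allows us to impose the conditions on one frequency band only. By (iii), little of the energy of a filter response lies beyond $t$ standard deviations. Thus $t$ has to be large only if some filter has a sparse response.

\begin{theorem}\label{thm:lower}
\textbf{Lower bound:} Let Assumptions~\ref{ass:basic} and~\ref{ass:tail} hold. Then every FoE and every ICNN $R$ (convolutional if $M\ne I$) satisfies
\[
f(R)\ \ge\ c_\alpha\,\frac{n\min\{\sigma^2,1\}}{\Lambda\,t^2}.
\]
\end{theorem}

For $A=I$, one of the trivial estimators $Y$ and $0$ has error at most $n\min\{\sigma^2,1\}$. The theorem therefore bounds the gain from learning by $C_\alpha\Lambda t^2$. Solving \eqref{lower} inexactly changes $\sqrt f$ by at most the tolerance of the solver.

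\begin{corollary}\label{cor:moments}
Let Assumption~\ref{ass:basic} and parts (i) and (ii) of Assumption~\ref{ass:tail} hold. Theorem~\ref{thm:lower} applies with
\begin{enumerate}
\item[(a)] $t^2=\max\{\kappa,(n\kappa)^{1/3}\}$, if $\E\ip{w}{X}^4\le\kappa\|w\|_X^4$ for all $w\in\mathcal E$;
\item[(b)] $t=4\mathrm e\log n$, if $n\ge16$ and $\|\ip{w}{X}\|_{L^p}\le p\|w\|_X$ for all $w\in\mathcal E$, $p\ge2$.
\end{enumerate}
\end{corollary}

The second theorem needs no condition on the covariance or on the tails.

\begin{theorem}\label{thm:collapse}
\textbf{Reduction to one layer:} Let Assumption~\ref{ass:basic} hold with $A=I$, and let $\sigma,\delta\in(0,1]$. If an ICNN $R$ with $J$ units and $D$ layers satisfies $f(R)\le\delta^2n$, then some FoE $R_1$ with at most $J$ terms satisfies
\[
f(R_1)\le C\,D\log(3J/\delta)\,\delta\,n.
\]
In the convolutional setting, the same bound holds for a convolutional FoE with at most $J$ kernels, each no larger than the receptive field of a unit of $R$.
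\end{theorem}

In the proofs we may assume that all activations are differentiable. Indeed, mollifying the $\phi_j$, or slightly increasing the $\nu_j$, preserves the architecture and gives regularizers that converge to $R$ locally uniformly. By strong convexity, the solution maps converge pointwise and are uniformly Lipschitz. Hence $f$ converges by dominated convergence.

Our strategy is as follows. A good regularizer has gradients that reproduce the noise, yet its Bregman distances between reconstructions are small. The first lemma, which is the only place where the layers appear, transfers both properties to a weighted $\ell_1$ seminorm. Identity \eqref{bregman} in its proof is analogous to the performance difference lemma for Markov decision processes \cite{kakade}.

\begin{lemma}\label{lem:flatten}
Let $R$ be an ICNN with differentiable activations, let $\hat x$ be any bounded random vector, and put
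\[
g=\nabla R(\hat x),\qquad B(x)=\E\big[R(x)-R(\hat x)-\ip{g}{x-\hat x}\big].
\]
There are deterministic vectors $v_1,\dots,v_J$ and bounded scalar functions $s_1,\dots,s_J$ of $\hat x$ such that, for all $x,x'\in\RR^n$,
\begin{equation}\label{flatten}
g-\E g=\sum_js_jv_j,\qquad
\sum_j\E|s_j|\;|\ip{v_j}{x-x'}|\le2D\big(B(x)+B(x')\big).
\end{equation}
Each $v_j$ is supported in the receptive field of unit $j$.
\end{lemma}

\begin{proof}
Let $T_j$ be the tangent line to $\phi_j$ at $u_j(\hat x)$, and let $p_j$ be its slope. Define the backpropagated weights, starting from the last layer, by
\begin{equation}\label{backprop}
m_k=\beta_k+\sum_jW_{jk}m_jp_j.
\end{equation}
They are nonnegative, because $W_{jk}>0$ implies $p_j\ge0$. The chain rule gives $g=\sum_jm_jp_jw_j$.

Fix $x$ and put $\Delta_j=(\phi_j-T_j)(u_j(x))\ge0$. Let $[\,\cdot\,]$ denote the increment from $\hat x$ to $x$. Then
\[
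[\phi_j(u_j)]=\Delta_j+p_j\ip{w_j}{x-\hat x}+p_j\sum_kW_{jk}[\phi_k(u_k)].
\]
Multiplying by $m_j$, summing over $j$ and using \eqref{backprop} yields
\begin{equation}\label{bregman}
R(x)-R(\hat x)-\ip{g}{x-\hat x}=\sum_jm_j\Delta_j.
\end{equation}

Next we average the tangent lines. Let $\bar m_j=\E m_j$ and $\bar T_j=\E[m_jT_j]/\bar m_j$; if $\bar m_j=0$, let $\bar T_j$ be any fixed tangent line to $\phi_j$. Let $\bar p_j$ be the slope of $\bar T_j$, and put $\bar\Delta_j=(\phi_j-\bar T_j)(u_j(x))\ge0$. Taking expectations in \eqref{backprop} and \eqref{bregman} gives
\begin{equation}\label{averaged}
\sum_jW_{jk}\bar m_j\bar p_j\le\bar m_k,\qquad B(x)=\sum_j\bar m_j\bar\Delta_j.
\end{equation}
Let $\bar u_j$ be the affine function obtained from \eqref{icnn} by replacing every $\phi_k$ with $\bar T_k$, and define
\[
v_j=\nabla\bar u_j=w_j+\sum_kW_{jk}\bar p_kv_k,\qquad s_j=m_j(p_j-\bar p_j).
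\]
The claim on supports follows by induction. By \eqref{backprop},
$\sum_jm_jp_jv_j=g+\sum_k(m_k-\beta_k)\bar p_kv_k$.
Hence $g-\sum_js_jv_j=\sum_k\beta_k\bar p_kv_k$ is deterministic. Since $\E s_j=0$, it equals $\E g$. This proves the identity in \eqref{flatten}.

The linearization errors $\gamma_j=u_j(x)-\bar u_j(x)$ satisfy
$\gamma_j=\sum_kW_{jk}(\bar\Delta_k+\bar p_k\gamma_k)$.
They vanish in the first layer, and $\bar p_j\ge0$ in the other layers. By induction, $\gamma_j\ge0$ and $\bar p_j\gamma_j\ge0$. Put $\Gamma_j=\bar m_j\bar p_j\gamma_j$. Since $W_{jk}>0$ implies $d_j\ge d_k+1$, \eqref{averaged} gives
\[
\sum_j(D+1-d_j)\Gamma_j\le\sum_k(D-d_k)(\bar m_k\bar\Delta_k+\Gamma_k),
\]
and therefore $\sum_j\Gamma_j\le(D-1)B(x)$.

Finally, consider the random affine functions
\[
F_j(x)=m_j\,(T_j-\bar T_j)(\bar u_j(x))
=m_j\big(\bar\Delta_j-\Delta_j-(p_j-\bar p_j)\gamma_j\big).
\]
We have $\E|F_j(x)|\le2\bar m_j\bar\Delta_j+2\Gamma_j$, so $\sum_j\E|F_j(x)|\le2D\,B(x)$. As $F_j(x)-F_j(x')=s_j\ip{v_j}{x-x'}$, the inequality in \eqref{flatten} follows. \qed
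\end{proof}

A regularizer may sacrifice a few directions of the image and use them as auxiliary variables, with arbitrarily large weights. The next lemma lets us remove such directions.

\begin{lemma}\label{lem:lewis}
Let $\mathcal U\subset\RR^m$ be a subspace of dimension $k$. There are a linear projection $\Pi$ onto $\mathcal U$ and weights $\lambda_j\ge0$ with $\sum_j\lambda_j=k$ such that
\[
|\ip{q}{\Pi v}|\le\|v\|_1\Big(\sum_j\lambda_jq_j^2\Big)^{1/2}\qquad\text{for all }q,v\in\RR^m.
\]
\end{lemma}

\begin{proof}
By Lewis's theorem \cite{lewis}, there are $a_1,\dots,a_m\in\RR^k$ such that $\mathcal U=\{(\ip{a_j}{x})_j:x\in\RR^k\}$ and $\sum_ja_ja_j^T/\|a_j\|=I$. Here and below, terms with $a_j=0$ are omitted. Put $\lambda_j=\|a_j\|$ and $(\Pi v)_j=\ip{a_j}{\sum_iv_ia_i/\lambda_i}$. Then $\Pi$ projects onto $\mathcal U$, and taking traces gives $\sum_j\lambda_j=k$. Moreover, $|\ip{q}{\Pi v}|\le\|v\|_1\|\sum_jq_ja_j\|$. For a unit vector $x$ we have $\sum_j\ip{a_j}{x}^2/\lambda_j=1$, so Cauchy--Schwarz gives $\sum_jq_j\ip{a_j}{x}\le(\sum_j\lambda_jq_j^2)^{1/2}$. \qed
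\end{proof}

All our upper bounds use the following standard estimate; compare \cite{oymak}.

\begin{lemma}\label{lem:certificate}
Let $A=I$ and let $R$ be proper, closed and convex. Suppose that $R(z)<\infty$ and $R(x)\ge R(z)+\ip{g}{x-z}-\gamma$ for all $x$. Then
\[
\|\hat x(Y)-X\|^2\le\|z-X\|^2+\|\sigma\xi-g\|^2+2\gamma.
\]
\end{lemma}

\begin{proof}
Put $d=\hat x-X$, $d_1=z-X$ and $d_2=\sigma\xi-g$. Adding the hypothesis at $x=\hat x$ to $R(z)\ge R(\hat x)+\ip{Y-\hat x}{z-\hat x}$ gives $\ip{d-d_1}{d-d_2}\le\gamma$. Twice the left side equals $\|d\|^2-\|d_1\|^2-\|d_2\|^2+\|d-d_1-d_2\|^2$. \qed
\end{proof}

The following proposition turns a good regularizer into an approximate factorization of $A^T$ through $\ell_1$. Such factorizations are classical in Banach space theory, where Gordon and Lewis \cite{gordon} used them to show that spaces of nuclear operators lack unconditional structure.

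\begin{proposition}\label{prop:factor}
Let Assumption~\ref{ass:basic} hold, let $R$ be an FoE or an ICNN with differentiable activations, and put $\epsilon^2=f(R)$. There are vectors $c_j,l_j$ with $\|l_j\|\le1$ (at most one pair per unit), a matrix $K$, and a function $z$ of $X$ such that
\begin{equation}\label{factor}
\sum_jc_jl_j^T=A^T(\sigma I-K),\qquad\|K\|_F\le2\epsilon,\qquad\E\|z-X\|^2\le\epsilon^2,
\end{equation}
and the seminorm $\rho(x)=\sum_j|\ip{c_j}{x}|$ satisfies
\begin{equation}\label{budget}
\|\rho(z)\|_{L^2}\le\varrho:=C\sqrt{\Lambda n}\,(1+\sigma)\,\epsilon.
\end{equation}
Each $c_j$ is supported in the receptive field of its unit. In the convolutional setting, $z$ is stationary.
\end{proposition}

\begin{proof}
Write $e=\hat x-X$, $\epsilon(x)^2=\E[\|e\|^2\mid X=x]$ and $\bar x(x)=\E[\hat x\mid X=x]$. The optimality condition for \eqref{lower} is
\begin{equation}\label{optimality}
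g:=\nabla R(\hat x)=A^T(\sigma\xi-Ae).
\end{equation}
We use Bessel's inequality in the form $\|\E[V\xi^T]\|_F^2\le\E\|V\|^2$.

\emph{Fields of Experts.} Let $\phi_j(\ip{w_j}{x})$ be the $j$th term of \eqref{foe}, including its weight. Put $p_j=\phi_j'(\ip{w_j}{\hat x})$ and $\tau_j=\|p_j\|_{L^2}$, and discard the indices with $\tau_j=0$. By \eqref{optimality}, the choices
\[
c_j=\tau_jw_j,\qquad l_j=\E[p_j\xi]/\tau_j,\qquad K=\E[Ae\,\xi^T],\qquad z=\bar x(X)
\]
satisfy \eqref{factor}. The conjugate $\phi_j^*(p)=\nu_j(\beta_j-(\beta_j^2-p^2)^{1/2})$ is a convex function of $p^2$. Together with $\phi_j\ge0$, this gives
$\phi_j^*(\tau_j)\le\E\phi_j^*(p_j)\le\E[p_j\ip{w_j}{\hat x}]$.
By the Fenchel--Young inequality, $\rho(x)\le R(x)+\E\ip{g}{\hat x}$ for all $x$. Since $R(0)=0$, convexity and \eqref{optimality} give, for $\|x\|^2\le n$,
\[
R(\bar x(x))\le\E[\ip{g}{\hat x}\mid X=x]\le(1+\sigma)\sqrt n\,\epsilon(x).
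\]
Hence $\rho(z)\le(1+\sigma)\sqrt n\,(\epsilon(X)+\epsilon)$, which implies \eqref{budget}.

\emph{General networks.} Choose $x_0$ with $\|x_0\|^2\le n$ and $\epsilon(x_0)\le\epsilon$, and let $\hat x,e,g$ now refer to the data $Ax_0+\sigma\xi$. Let $\E_0$ be the expectation conditional on $G_0=\{\|\xi\|^2\le24n\}$. Then $\PP(G_0^c)\le1/24$, $\E_0\xi=0$, $\E_0\|\xi\|^2\le n$ and $\E_0\|e\|^2\le4\epsilon^2$. Apply Lemma~\ref{lem:flatten} under $\E_0$. Put $\tau_j=\E_0|s_j|$, discard the indices with $\tau_j=0$, and let
\[
G=G_0\cap\{|s_j|\le24J\tau_j\text{ for all }j\},\qquad H=\E[\xi\xi^T\mathbf 1_G].
\]
Markov's inequality gives $\PP(G^c)\le1/12$. For a unit vector $u$ it follows that $\E[\ip{\xi}{u}^2\mathbf 1_{G^c}]\le\sqrt{3/12}$, so $H\succeq I/2$. With $\omega=\sqrt{2\log(24J)}$ we also have
\[
|\E[s_j\ip{\xi}{u}\mathbf 1_G]|
\le\omega\tau_j+24J\tau_j\,\E(|\ip{\xi}{u}|-\omega)_+
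\le\tau_j\big(\omega+24J\mathrm e^{-\omega^2/2}\big)\le2\omega\tau_j.
\]
Define
\begin{gather*}
c_j=4\omega\tau_jv_j,\qquad l_j=\frac{H^{-1}\E[s_j\xi\mathbf 1_G]}{4\omega\tau_j},\\
K=\E[A(e-\E_0e)\,\xi^T\mathbf 1_G]\,H^{-1},\qquad z=\bar x(X)-\E\bar x(X).
\end{gather*}
Then $\|l_j\|\le1$ and $\sum_jc_jl_j^T=\E[(g-\E_0g)\xi^T\mathbf 1_G]H^{-1}$. Thus \eqref{factor} follows from \eqref{optimality}, Bessel's inequality and $\E X=0$.

To prove \eqref{budget}, let $\|x\|^2\le n$, and let $\hat x',e',g'$ refer to the data $Ax+\sigma\xi'$ with an independent standard Gaussian $\xi'$. Convexity of $B$ and of $R$ gives
\begin{align}
B(\bar x(x))&\le\E\,\E_0\ip{g'-g}{\hat x'-\hat x}\notag\\
&=\E\,\E_0\ip{\sigma(\xi'-\xi)-A(e'-e)}{A(x-x_0)+A(e'-e)}\notag\\
&\le(2+\sigma)\sqrt n\,\big(\epsilon(x)+2\epsilon\big).\label{Bbound}
\end{align}
In the last step we dropped $-\|A(e'-e)\|^2$ and used that the two noises are centered and independent. Consequently $\|B(\bar x(X))\|_{L^2}$ and $B(\E\bar x(X))$ are both at most $3(2+\sigma)\sqrt n\,\epsilon$. By \eqref{flatten},
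$\rho(z)\le8\omega D\,(B(\bar x(X))+B(\E\bar x(X)))$,
and \eqref{budget} follows.

In the convolutional setting $\bar x$ commutes with shifts, so $z$ is stationary in both cases. \qed
\end{proof}

We can now prove the two theorems and the corollary.

\begin{proof}[of Theorem~\ref{thm:lower}]
Let $\epsilon^2=f(R)$. Since $\Lambda\ge1$, we may assume that
\begin{equation}\label{small}
\epsilon^2\le\frac{\alpha^3n\min\{\sigma^2,1\}}{32t^2}.
\end{equation}
Take the objects of Proposition~\ref{prop:factor} and put $\tau=\min\{1/16,t^4/n\}$.

\emph{Step 1: restriction to $\mathcal E$.} If $M\ne I$, replace the pairs $(c_j,l_j)$ with the pairs $(Sc_j/n,Sl_j)$, where $S$ runs over all $n$ shifts. This replaces $K$ with the average of $SKS^T$, and $\rho$ with the average of $\rho\circ S^T$. As $z$ is stationary, \eqref{factor} and \eqref{budget} remain true. The new seminorm is shift invariant, so $\rho(Mz)\le\rho(z)$. For either choice of $M$, let $\Psi$ have rows $M^Tc_j\in\mathcal E$ and let $L$ have rows $l_j$. Then
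\[
Z:=\Psi^TL=(AM)^T(\sigma I-K),\qquad\E\|\Psi z\|_1^2\le\varrho^2.
\]

\emph{Step 2: removal of the directions with large error.} Let $\mathcal V\subset\mathcal E$ be spanned by the eigenvectors of the quadratic form $w\mapsto\E\ip{w}{z-X}^2$ on $\mathcal E$ whose eigenvalues exceed $\alpha^2/16$. By \eqref{small}, $k:=\dim\mathcal V\le16\epsilon^2/\alpha^2\le n/t^2$, so $k\tau\le t^2$. Apply Lemma~\ref{lem:lewis} to $\Psi\mathcal V$. By Cauchy--Schwarz, every random vector $q$ satisfies
\begin{equation}\label{lewisuse}
|\E\ip{q}{\Pi\Psi z}|\le\varrho\sqrt k\,\max_j\|q_j\|_{L^2}.
\end{equation}
The matrix $(I-\Pi)\Psi$ vanishes on $\mathcal V$ and on $\mathcal E^\perp$. Its rows $c_j'$ therefore lie in $\mathcal E\cap\mathcal V^\perp$, and (ii) gives
\begin{equation}\label{goodrows}
\|\ip{c_j'}{z-X}\|_{L^2}\le\tfrac14\|c_j'\|_X.
\end{equation}
Let $q_j$ be $\ip{c_j'}{X}/\|c_j'\|_X$ clipped at $t$, with $q_j=0$ if $c_j'=0$. Then $\|q_j\|_{L^2}\le1$. By (iii) and \eqref{goodrows},
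$\E[q_j\ip{c_j'}{z}]\ge(1-\sqrt\tau-\frac14)\|c_j'\|_X\ge\frac12\|c_j'\|_X$.
Summing over $j$ and using \eqref{lewisuse}, we obtain
\begin{equation}\label{rowsum}
\sum_j\|c_j'\|_X\le2\,\E\ip{q}{\Psi z-\Pi\Psi z}\le2(t+\sqrt k)\varrho.
\end{equation}

\emph{Step 3: a test vector.} At most $16\epsilon^2/\sigma^2\le\alpha n/2$ singular values of $K$ exceed $\sigma/2$. By (i), $Z$ is then bounded below by $\alpha\sigma/2$ on a subspace of dimension at least $\alpha n/2$, so it has that many singular values of at least $\alpha\sigma/2$. The corresponding left singular vectors lie in $\mathcal E$. The covariance of $X$ has trace at most $n$, so at most $\alpha n/4$ of its eigenvalues exceed $4/\alpha$. Hence the span of those singular vectors contains a subspace $\mathcal G$, of dimension at least $\alpha n/4$, on which $\|w\|_X^2\le4\|w\|^2/\alpha$.

Let $P$ be the orthogonal projection onto $\mathcal G$, and put $Q=\frac14\alpha^{3/2}\sigma Z^+P$, where $Z^+$ is the pseudoinverse. Then $\|Q\|\le\sqrt\alpha/2$, so the vectors $Q^Tl_j\in\mathcal G$ satisfy $\|Q^Tl_j\|_X\le1$. By (ii) and \eqref{small}, $v:=\E\|PX\|^2\ge\alpha^3n/4\ge4\epsilon^2$. Therefore
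\begin{equation}\label{trace}
\E\ip{\Psi z}{LQX}=\tfrac14\alpha^{3/2}\sigma\,\E\ip{z}{PX}
\ge\tfrac14\alpha^{3/2}\sigma\,(v-\epsilon\sqrt v)\ge\tfrac1{32}\alpha^{9/2}\sigma n.
\end{equation}

\emph{Step 4: comparison.} Write $LQX=q'+q''$, where $q'$ is obtained by clipping each entry at $t$. By (iii), $\|q_j''\|_{L^2}\le\sqrt\tau$. Using \eqref{lewisuse}, \eqref{goodrows} and \eqref{rowsum},
\begin{align*}
\E\ip{\Psi z}{LQX}&=\E\ip{\Psi z}{q'}+\E\ip{\Pi\Psi z}{q''}+\sum_j\E[\ip{c_j'}{z}q_j'']\\
&\le t\varrho+\sqrt{k\tau}\,\varrho+\tfrac52\sqrt\tau\,(t+\sqrt k)\varrho\ \le\ 6t\varrho.
\end{align*}
Together with \eqref{trace}, this gives
\begin{equation}\label{final}
\alpha^{9/2}\sigma n\le192\,t\varrho.
\end{equation}
Substituting $\varrho$ from \eqref{budget} proves the theorem with $c_\alpha=c\alpha^9$. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:moments}]
We verify (iii). In case (a), the inequality $(|s|-t)_+\le s^2/(4t)$ bounds its left side by $\kappa/(16t^2)$, which is at most $\min\{1/16,t^4/n\}$. In case (b), take $p=4\log n$. Then $(|s|-t)_+^2\le|s|^p/t^{p-2}$ bounds the left side by $t^2(p/t)^p=t^2/n^4$, which suffices for $n\ge16$. \qed
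\end{proof}

\begin{proof}[of Theorem~\ref{thm:collapse}]
After smoothing, Proposition~\ref{prop:factor} applies with $\epsilon^2\le2\delta^2n$. Put $\lambda^2=2\log(2J/\delta^4)$ and $R_1=\lambda\rho$. The event $\max_j|\ip{l_j}{\xi}|\le\lambda$ fails with probability at most $\delta^4$. On this event let $g(\xi)=\sum_j\ip{l_j}{\xi}c_j=(\sigma I-K)\xi$, and let $g(\xi)=0$ otherwise. Then $|\ip{g}{x}|\le R_1(x)$ for all $x$, and
\[
\E\|\sigma\xi-g\|^2\le\|K\|_F^2+\sigma^2\delta^2(\E\|\xi\|^4)^{1/2}\le C\delta^2n.
\]
Lemma~\ref{lem:certificate} applies with $\gamma=2R_1(z)$. It gives $f(R_1)\le C\delta^2n+4\lambda\varrho$, which is the required bound.

In the convolutional setting, use instead the convolutional FoE $\frac1n\sum_SR_1(Sx)$ and the vector $\frac1n\sum_SS^Tg(S\xi)$. The same estimates hold, by Jensen's inequality and the stationarity of $z$. \qed
\end{proof}

\begin{remark}\label{rem:weak}
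Weak convexity does not remove the obstruction at higher noise levels. Let $A=M=I$, and suppose that $R+\frac12\|\cdot\|^2$, rather than $R$, is an ICNN with differentiable activations and is strongly convex. This covers weakly convex ridge regularizers \cite{wcrr} with a strongly convex energy, with $D=1$ and $n$ additional units. Apply the proof of Proposition~\ref{prop:factor} to this ICNN. Its gradient at $\hat x$ is the data, so $K=0$ and the bound \eqref{Bbound} increases by at most $4n$. Hence $\varrho$ increases by $C\sqrt\Lambda\,n$, and \eqref{final} yields $f(R)\ge c_\alpha n/(\Lambda t^2)$ whenever $\sigma\ge C_\alpha\sqrt\Lambda\,t$.
\end{remark}

\section{Imaging Examples}
In this section $n=N^2$, and $N$ is larger than a fixed constant.

\subsection{Learning a Regularizer for Denoising Circular Arcs}
Let $\Omega=[1,2]\times[-\frac12,\frac12]$ and $\Omega_0=[\frac54,\frac74]\times[-\frac14,\frac14]$. Fix a smooth function $a:\RR^2\to[0,1]$ that is supported in $\Omega$ and equals $1$ on $\Omega_0$. Constants may depend on $a$. Sums over $\omega$ run over the grid $\frac{2\pi}N\ZZ^2$. Define
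\[
X_{o,r}(s)=\frac2N\sum_{\omega\in\Omega}a(\omega)\cos\big(r|\omega|+\omega\cdot(s-o)\big),\qquad s\in\ZZ_N^2.
\]
This is a band-limited image of an arc of the circle with center $o$ and radius $r$. Let $X=X_{o,r}$, with $o$ uniform on $\ZZ_N^2$ and $r$ independent and uniform on $\{1,\dots,\lfloor N/4\rfloor\}$. Then $X$ is centered and stationary, and $\|X\|^2=2\sum_\omega a(\omega)^2$ is a constant between $cn$ and $n$. Thus $\sigma\le1$ means that the noise power is at most a constant multiple of the signal power. In this range, the best linear denoiser has error of order $\sigma^2N^2$.

\begin{theorem}\label{thm:arcs}
Let $X$ be as above, $A=I$ and $1/N\le\sigma\le1$.
\begin{enumerate}
\item[(a)] Every convolutional FoE has $f\ge c\,\sigma^2\sqrt N$. Every convolutional ICNN has $f\ge c\,\sigma^2\sqrt N/(D^2\log(3J))$.
\item[(b)] For every $\eta>0$, a convolutional FoE with $\mathcal O(\sqrt N)$ kernels has $f\le C_\eta\,\sigma^2N^{1/2+\eta}$.
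\item[(c)] A convex, shift-invariant regularizer, defined by a linear program with at most $N^3$ variables, has $f\le C\sigma^2\log N$.
\end{enumerate}
\end{theorem}

The moment estimate in (a) adapts the $L^4$ argument of Fourier restriction theory \cite{zygmund}. The filters in (b) are curvelets, whose sparsity on curved wavefronts is well known \cite{demanet,curvelets}. What is new is that no learned filters improve the exponent.

\begin{proof}
\emph{(a)} For a unit vector $w$ we have $\ip{w}{X}=2\operatorname{Re}U$, where
$U=\sum_{\omega\in\Omega}b(\omega)\mathrm e^{\mathrm i(r|\omega|-\omega\cdot o)}$ and $\sum|b(\omega)|^2\le1$. Points of $\Omega+\Omega$ are distinct modulo $2\pi$. Averaging $|U^2|^2$ over $o$ therefore gives
\[
\E|U|^4=\sum_\zeta\E_r\Big|\sum_{\omega\in\Omega\cap(\zeta-\Omega)}b(\omega)b(\zeta-\omega)\,\mathrm e^{\mathrm irh_\zeta(\omega)}\Big|^2,
\qquad h_\zeta(\omega)=|\omega|+|\zeta-\omega|.
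\]
Values of $h_\zeta$ differ by less than $\pi$, and $|\E_r\mathrm e^{\mathrm irv}|\le\min\{1,C/(N|v|)\}$ for $|v|\le\pi$. On $\Omega$ we have
\begin{equation}\label{curvature}
\partial_{\omega_2}^2|\omega|=\omega_1^2/|\omega|^3\in[\tfrac13,1].
\end{equation}
So $h_\zeta$ is uniformly convex in $\omega_2$. For each of the at most $N$ values of $\omega_1$ and each $m\ge0$, at most $C2^{m/2}\sqrt N$ grid points have $h_\zeta(\omega)$ within $2^m/N$ of a given number. Summing over $m$ shows that, for every $\omega'$,
\[
\sum_\omega\big|\E_r\mathrm e^{\mathrm ir(h_\zeta(\omega)-h_\zeta(\omega'))}\big|\le CN^{3/2}.
\]
By Schur's test, $\E|U|^4\le CN^{3/2}\sum_{\zeta,\omega}|b(\omega)b(\zeta-\omega)|^2\le CN^{3/2}$.

Let $M$ have as its transfer function a fixed, nonzero, smooth and even function supported in $\Omega_0\cup(-\Omega_0)$. By Poisson summation its kernel has $\ell_1$ norm bounded independently of $N$, so after rescaling the norm is at most $1$. Condition (i) holds with a constant $\alpha$. Since $a=1$ on $\Omega_0$, we have $\|w\|_X=\|w\|$ on $\mathcal E$. Corollary~\ref{cor:moments}(a) now applies with $t^2=\kappa=CN^{3/2}$.

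\emph{(b)} Fix a smooth $\chi$ supported in $[-1,1]$ with $\sum_{k\in\ZZ}\chi(v-k)^2=1$. For $|k|\le\sqrt N$, let the kernel $c_k$ have transfer function $\chi(\sqrt N\omega_2/\omega_1-k)$ on $\Omega\cup(-\Omega)$, and $0$ elsewhere. Let the transfer function of $c_\infty$ be the indicator of the remaining frequencies. The shifts of these kernels form a Parseval frame. Moreover, $\|c_k\|^2\le CN^{-1/2}$ for finite $k$, and $c_\infty*X=0$. With a sufficiently large constant in $\lambda$, take
\[
R(x)=3\sigma\sqrt{\log N}\,\|c_\infty*x\|_1+\lambda\sum_{|k|\le\sqrt N}\|c_k*x\|_1,
\qquad\lambda=C\sigma N^{-1/4}\sqrt{\log N}.
\]
Let $g$ be the image synthesized from the following frame coefficients. Where $|(c_k*X)(s)|>\lambda$, use $\lambda$ times the sign of this response. Elsewhere use $\sigma(c_k*\xi)(s)$, clipped at the weight of kernel $k$. Then $R(x)\ge\ip{g}{x}$ for all $x$, and the total expected squared clipping error is at most $C\sigma^2$. Lemma~\ref{lem:certificate}, with $z=X$ and $\gamma=R(X)-\ip{g}{X}$, gives for $0<q\le1$
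\begin{align}
f(R)&\le C\sigma^2+C\,\E\sum_{k,s}\min\{\lambda^2,\lambda|(c_k*X)(s)|\}\notag\\
&\le C\sigma^2+C\lambda^{2-q}\,\E\sum_{k,s}|(c_k*X)(s)|^q.\label{oracle}
\end{align}

By Poisson summation, $|(c_k*X)(s)|\le CN\sum_{s'\in s-o+N\ZZ^2}|I_k(s')|$, where
\[
I_k(s)=\int a(\omega)\,\chi(\sqrt N\omega_2/\omega_1-k)\,\mathrm e^{\mathrm i(r|\omega|+\omega\cdot s)}\,d\omega.
\]
Expand $r\sqrt{1+(k+v)^2/N}=A_k+B_kv+E_k(v)$ to first order at $v=0$. Since $r\le N$, the remainder $E_k$ and each of its derivatives are bounded on $[-1,1]$, uniformly in $k,r,N$. The substitution $\omega=(y_1,(ky_1+y_2)/\sqrt N)$ gives
\[
I_k(s)=N^{-1/2}\int G_k(y)\,
\mathrm e^{\mathrm iy_1(A_k+s_1+ks_2/\sqrt N)+\mathrm iy_2(B_k+s_2/\sqrt N)}\,dy,
\]
with $G_k(y)=a(\omega)\chi(y_2/y_1)\mathrm e^{\mathrm iy_1E_k(y_2/y_1)}$. This function is supported in $[1,2]\times[-2,2]$, and its derivatives of each order are uniformly bounded. Integration by parts yields
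\[
|\sqrt N I_k(s)|^q\le C_q\big(1+|A_k+s_1+ks_2/\sqrt N|\big)^{-2}\big(1+|B_k+s_2/\sqrt N|\big)^{-2}.
\]
The sum of the right side over $s\in\ZZ^2$ is at most $C_q\sqrt N$. Since $|\cdot|^q$ is subadditive, $\sum_{k,s}|(c_k*X)(s)|^q\le C_qN^{1+q/2}$. For $\sigma\ge1/N$, \eqref{oracle} now gives $f(R)\le C_q\sigma^2N^{1/2+2q}\log N$. Choose $q<\eta/2$.

\emph{(c)} Let $U_i$ run over the normalized arcs $X_{o,r}/\|X_{o,r}\|$. We first show that $\ip{U_i}{U_j}\le\mu$ for $i\ne j$, with a constant $\mu\in(0,1)$. Let the radii differ by $r'$ and the centers by $o'\in[-N/2,N/2]^2$. Then
\[
\|U_i-U_j\|^2\ge\frac cn\sum_{\omega\in\Omega_0}|1-\mathrm e^{\mathrm i\Phi(\omega)}|^2,\qquad\Phi(\omega)=r'|\omega|-\omega\cdot o'.
\]
If $r'\ne0$, choose a grid step $h$ with $h\sqrt{|r'|}\in[\frac1{16},\frac18]$. By \eqref{curvature}, second differences of $\Phi$ in $\omega_2$ with step $h$ have modulus in $[\frac1{768},\frac1{64}]$. If $r'=0$, choose a coordinate $o_m'\ne0$ and the step $h=\frac{2\pi}N\max\{1,\lfloor N/(64|o_m'|)\rfloor\}$. First differences of $\Phi$ in $\omega_m$ then have modulus in $[\frac\pi{64},\pi]$.

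In both cases $h\le\frac18$, so $\Omega_0$ contains at least $cn$ such triples or pairs, and each grid point lies in at most three of them. Each triple or pair contains a point at which $\Phi$ has distance at least $c$ from $2\pi\ZZ$. This proves the claim.

Now put $\lambda=8\sigma\sqrt{\log N}/(1-\mu)$ and take the sparse coding regularizer
\[
R(x)=\lambda\min\Big\{\sum_iv_i:\ x=\sum_iv_iU_i,\ v\ge0\Big\},
\]
with the value $+\infty$ if the program is infeasible. Suppose that $X=\|X\|U_i$. Any $g$ with $\ip{g}{U_i}=\lambda$ and $\ip{g}{U_j}\le\lambda$ for all $j$ belongs to $\partial R(X)$. If $\max_j|\ip{\xi}{U_j}|\le4\sqrt{\log N}$, then $g=\sigma\xi+(\lambda-\sigma\ip{\xi}{U_i})U_i$ has these properties. On the complementary event, which has probability at most $2N^{-5}$, take $g=\lambda U_i$. Lemma~\ref{lem:certificate} gives $f(R)\le\E\|\sigma\xi-g\|^2\le C\sigma^2\log N$. \qed
\end{proof}

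Parts (a) and (b) also show that the power of $t$ in Theorem~\ref{thm:lower} cannot be lowered.

\subsection{Learning a Regularizer for Deblurring Rank-One Images}
Regard images as $N\times N$ matrices, and let $X=uv^T$, where $u$ and $v$ are independent and uniform on $\{\pm1\}^N$. Let $Ax=BxB^T$ be a separable blur such that all singular values of $A$ lie in $[\alpha,1]$. Denoising is the case $B=I$.

\begin{theorem}\label{thm:rank}
For these $X$ and $A$, and $0<\sigma\le1$, every FoE and every ICNN, convolutional or not, satisfies
\[
f(R)\ge c_\alpha\,\frac{\sigma^2N^2}{\Lambda\log^2N}.
\]
The nuclear norm regularizer $R_*(x)=3\sigma\sqrt N\,\|Ax\|_*$ satisfies $f(R_*)\le C_\alpha\sigma^2N$. In particular, an ICNN with $f(R)\le H f(R_*)$ must have
\[
D^2\log(3J)\ge c_\alpha\,\frac{N}{H\log^2N}.
\]
\end{theorem}

\begin{proof}
The image $X$ is centered, has identity covariance, and satisfies $\|X\|^2=n$. Each response $\ip{w}{X}$ is a polynomial of degree two in independent signs. Bonami's inequality \cite[Theorem 9.21]{odonnell} states that such a polynomial has $L^p$ norm at most $p-1$ times its $L^2$ norm for $p\ge2$. Corollary~\ref{cor:moments}(b) with $M=I$ gives the lower bound.

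The upper bound is standard; compare \cite{oymak}. For $R_*$, the matrix $A\hat x$ solves the denoising problem for the rank-one matrix $AX$ with regularizer $3\sigma\sqrt N\|\cdot\|_*$. Let $\bar u,\bar v$ be the unit singular vectors of $AX$, and put $G=(I-\bar u\bar u^T)\,\xi\,(I-\bar v\bar v^T)$. The operator norm of $G$ exceeds $3\sqrt N$ with probability at most $\mathrm e^{-N/2}$ \cite{davidson}. The matrix
\[
g=3\sigma\sqrt N\,\bar u\bar v^T+\sigma G\,\mathbf 1\{\|G\|_{\mathrm{op}}\le3\sqrt N\}
\]
is a subgradient at $AX$. Since $\E\|\xi-G\|_F^2=2N-1$, we have $\E\|\sigma\xi-g\|_F^2\le C\sigma^2N$. Lemma~\ref{lem:certificate} and $\|A^{-1}\|\le1/\alpha$ complete the proof. \qed
\end{proof}

\section{Conclusions and future work}
We have bounded the optimal value of the bilevel learning problem from below for FoE and ICNN regularizers. Under Assumptions~\ref{ass:basic} and~\ref{ass:tail}, their gain is limited by the sparsity of single filter responses, and a general ICNN can exceed this limit by a factor of at most $\mathcal O(D^2\log J)$. On circular arcs and on rank-one images, FoE and networks of moderate size and depth (convolutional ones for arcs) lose a polynomial factor against a tractable convex regularizer. No improvement in the upper-level solver or in the amount of training data can recover this loss. The examples suggest learning convex regularizers that contain an inner minimization or a spectral function.

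The results describe growth with the image size, and the constants have not been optimized. We do not know whether the factor $D^2$ in Theorem~\ref{thm:lower}, or the passage from $\delta^2$ to $\delta$ in Theorem~\ref{thm:collapse}, is necessary. It would also be useful to find the optimal FoE error for arcs when $\sigma\gg1$, and for piecewise constant images, whose energy is concentrated at low frequencies.

\begin{thebibliography}{99}
\bibitem{amos} Amos, B., Xu, L., Kolter, J.Z.: Input convex neural networks. In: Proc. 34th ICML (2017)
\bibitem{bakaev} Bakaev, E., Brunck, F., Hertrich, C., Reichman, D., Yehudayoff, A.: On the depth of monotone ReLU neural networks and ICNNs. Preprint (2025)
\bibitem{demanet} Cand\`es, E.J., Demanet, L.: The curvelet representation of wave propagators is optimally sparse. Comm. Pure Appl. Math. \textbf{58}, 1472--1528 (2005)
\bibitem{curvelets} Cand\`es, E.J., Donoho, D.L.: New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. Comm. Pure Appl. Math. \textbf{57}, 219--266 (2004)
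\bibitem{celentano} Celentano, M., Montanari, A.: Fundamental barriers to high-dimensional regression with convex penalties. Ann. Statist. \textbf{50}, 170--196 (2022)
\bibitem{chen} Chen, Y., Ranftl, R., Pock, T.: Insights into analysis operator learning: From patch-based sparse models to higher order MRFs. IEEE Trans. Image Process. \textbf{23}, 1060--1072 (2014)
\bibitem{davidson} Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol.~1, pp. 317--366. North-Holland (2001)
\bibitem{elad} Elad, M., Milanfar, P., Rubinstein, R.: Analysis versus synthesis in signal priors. Inverse Problems \textbf{23}, 947--968 (2007)
\bibitem{field} Field, D.J.: Relations between the statistics of natural images and the response properties of cortical cells. J. Opt. Soc. Am. A \textbf{4}, 2379--2394 (1987)
\bibitem{gordon} Gordon, Y., Lewis, D.R.: Absolutely summing operators and local unconditional structures. Acta Math. \textbf{133}, 27--48 (1974)
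\bibitem{crr} Goujon, A., Neumayer, S., Bohra, P., Ducotterd, S., Unser, M.: A neural-network-based convex regularizer for inverse problems. IEEE Trans. Comput. Imaging \textbf{9}, 781--795 (2023)
\bibitem{wcrr} Goujon, A., Neumayer, S., Unser, M.: Learning weakly convex regularizers for convergent image-reconstruction algorithms. SIAM J. Imaging Sci. \textbf{17}, 91--115 (2024)
\bibitem{loho} Hertrich, C., Loho, G.: Neural networks and (virtual) extended formulations. Preprint (2024)
\bibitem{comparative} Hertrich, J., Wong, H.S., et al.: Learning regularization functionals for inverse problems: A comparative study. arXiv:2510.01755 (2025)
\bibitem{kakade} Kakade, S., Langford, J.: Approximately optimal approximate reinforcement learning. In: Proc. 19th ICML (2002)
\bibitem{lewis} Lewis, D.R.: Finite dimensional subspaces of $L_p$. Studia Math. \textbf{63}, 207--212 (1978)
\bibitem{mukherjee} Mukherjee, S., Dittmer, S., Shumaylov, Z., Lunz, S., \"Oktem, O., Sch\"onlieb, C.B.: Data-driven convex regularizers for inverse problems. In: ICASSP, pp. 13386--13390 (2024)
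\bibitem{odonnell} O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)
\bibitem{oymak} Oymak, S., Hassibi, B.: Sharp MSE bounds for proximal denoising. Found. Comput. Math. \textbf{16}, 965--1029 (2016)
\bibitem{roth} Roth, S., Black, M.J.: Fields of experts. Int. J. Comput. Vis. \textbf{82}, 205--229 (2009)
\bibitem{salehi} Salehi, M.S., Mukherjee, S., Roberts, L., Ehrhardt, M.J.: Bilevel learning with inexact stochastic gradients. arXiv:2412.12049 (2024)
\bibitem{salehi2} Salehi, M.S., Mukherjee, S., Roberts, L., Ehrhardt, M.J.: Bilevel learning via strategically inexact stochastic gradient descent. arXiv:2511.06774 (2025)
\bibitem{tan} Tan, B., Yang, A., Rush, C.: Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs. arXiv:2608.07432 (2026)
\bibitem{zygmund} Zygmund, A.: On Fourier coefficients and transforms of functions of two variables. Studia Math. \textbf{50}, 189--201 (1974)
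\end{thebibliography}
\end{document}
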